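# A threshold for the breakdown of exhaustive cross-validated model selection for regression

Claude

*Autonomous unpublished manuscript*

**Abstract** In a linear regression with $n$ observations and $p$ regressors, mixed-integer optimization can minimize the $m$-fold cross-validation error over all subsets of regressors. The minimum is meant to estimate a prediction error, and no prediction error lies below the noise variance $\sigma^2$. We ask how many regressors it takes until the search drives the minimum to zero.

We answer this question for Gaussian data. If $p<n$, the minimum over all subsets and all ridge parameters is at least of order $\sigma^2$, for every covariance matrix, every signal and every number of folds. Under mild assumptions it tends to zero if and only if $m^2(p-n+1)/n\to+\infty$. For leave-one-out cross-validation a single column decides: the optimal value has order $\sigma^2$ at $p=n-1$ and order $\sigma^2/n$ at $p=n$. We determine the exact order throughout the transition and show that, just beyond it, the selected model predicts worse than reported by a factor of order $m^2$.

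**Keywords** Best Subset Selection · Cross-Validation · Overfitting · Phase Transition · Gaussian Random Matrices

## 1 Introduction

Let $y=X\beta^0+\epsilon$ be a linear model with response $y\in\mathbb R^n$, design matrix $X\in\mathbb R^{n\times p}$ and noise variance $\sigma^2$. If many entries of $\beta^0$ vanish, one wants to fit only some of the columns. The best subset selection (Bertsimas et al. 2016) does so by solving

$$\mathrm{BS}_k:=\min\{\|y-X\beta\|^2:\ \|\beta\|_0\le k\}.$$

This training error decreases in $k$ and cannot determine the model size. Kreber (2019) and, independently, Takano and Miyashiro (2020) therefore make the cross-validation error itself the objective of a mixed-integer program. With folds of size one, the criterion is the PRESS statistic of Allen (1974).

### 1.1 Model selection via (MINCV)

Let $\mathrm{CV}(S,\lambda)$ be the $m$-fold cross-validation error, per observation, of a ridge regression on the columns $S\subseteq[p]$. Including the tuning of the ridge parameter, the cross-validation subset selection reads

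$$V:=\inf\{\mathrm{CV}(S,\lambda):\ S\subseteq[p],\ |S|\le n-n/m,\ \lambda\ge0\}.\tag{MINCV}$$

The cardinality bound is the size of a training set. It is the largest bound for which the fits at $\lambda=0$ are unique, as Kreber (2019, Section 2.2) requires, and it is void if $p\le n-n/m$.

The program keeps the coefficients away from the validation data, but it chooses $S$ with full knowledge of these data. We say that it *breaks down* if $V/\sigma^2\to0$ in probability. In that case it reports almost perfect prediction of a noisy response. Our question is for which $(n,p,m)$ this happens.

### 1.2 Limits of the known guarantees

That a large search can overfit a cross-validation criterion is well documented empirically (Reunanen 2003; Cawley and Talbot 2010). The classical theory treats fixed $p$ (Shao 1993; Zhang 1993). For $p$ proportional to $n$, Hastie et al. (2022) and Han and Xu (2023) justify tuning $\lambda$ by cross-validation for one fixed set of variables.

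The closest result we know is due to Leeb (2008), who builds on Breiman and Freedman (1983). For Gaussian data he shows that generalized cross-validation is uniformly consistent over $M$ models of size at most $k$ if $\log M=o(n(1-k/n)^3)$. For a search over all $2^p$ subsets this requires $p=o(n)$. For larger $p$ one can still use that the validation error dominates the training error. This gives a lower bound of order $\sigma^2(1-p/n)$, which is only $\sigma^2/n$ at $p=n-1$.

Other extremes over all subsets have been studied, such as the best spurious sparse fit (Fan and Zhou 2016) and the least singular value of square submatrices (Shmalo 2026). To our knowledge, the order of $V$ for $p$ close to $n$ has not been determined.

### 1.3 Contribution

Put

$$q:=\max\{p-n+1,\,0\},\qquad \omega:=\frac{m^2q}{n}.$$

For Gaussian data we prove the following.

- If $p<n$, then $\mathbb P(V\le t\sigma^2)\le(Ct)^{(n-p)/2}+e^{-n}$ with an absolute constant $C$ (Theorem 3.5). At $p=n-1$ this improves the bound above by a factor of order $n$.
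- Under a mild assumption on the signal and the covariance, (MINCV) breaks down if and only if $\omega\to\infty$ (Theorem 4.4).
- Under the same assumption, $V$ has exact order $\sigma^2/(1+\omega)$ whenever $p\le n+O(n/(m\log m))$. If $\omega\to\infty$ in this range, every nearly optimal solution has prediction error of order $\sigma^2n/q$, which is the order of $m^2V$ (Theorem 4.5).
- The lower bound holds although the criterion is not uniformly accurate. Already for $p<n$, some subsets can have validation error of order $\sigma^2$ and prediction error of order $\sigma^2n/(n-p)$ (Proposition 4.6).

The lower bound for $p<n$ comes from a cancellation. Up to constants, a fit with $n-d$ variables has training error at least $d^4/n^3$ *times* its prediction error. It also has training error at least $n\sigma^4$ *divided by* its prediction error. The geometric mean of the two bounds is $\sigma^2d^2/n$, and cross-validation inflates the training error by the factor $n/d^2$.

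### 1.4 Structure

Section 2 fixes the model and collects standard tools. Section 3 proves the lower bounds. Section 4 constructs subsets that attain them and derives the threshold.

## 2 A Gaussian model for the cross-validation subset selection

Let $n=mh$ with $m\ge2$, and fix a partition of $[n]$ into folds $T_1,\dots,T_m$ of size $h$. A superscript $(l)$ on $X$, $y$ or a residual selects the rows in $T_l$. For an $n\times n$ matrix $A$, the block $T_l\times T_l$ is $A_{ll}$. The columns of $X$ indexed by $S$ form $X_S$. Norms are Euclidean or spectral, and $s_{\min}$ is the least singular value.

We call $S$ *feasible* if $d:=n-|S|\ge h$. Among the vectors supported on $S$, let $\hat\beta(S,\lambda)$ minimize $\|y-X\beta\|^2+\lambda\beta^\top\Gamma\beta$. Let $\hat\beta^{(l)}(S,\lambda)$ be the same fit without the rows $T_l$. The matrix $\Gamma$ is diagonal and positive definite and may depend on $X^\top X$. This covers $\Gamma=I$ as well as Kreber's normalization of the columns before partitioning. We set

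$$\mathrm{CV}(S,\lambda):=\frac1n\sum_{l=1}^m\|v^{(l)}\|^2,\qquad v^{(l)}:=y^{(l)}-X^{(l)}\hat\beta^{(l)}(S,\lambda).$$

### 2.1 Data assumptions

As in Kreber's simulation study, the rows of $X$ are independent copies of $x\sim N_p(0,\Sigma)$ with $\Sigma$ positive definite, $\epsilon\sim N_n(0,\sigma^2I)$ is independent of $X$, and there is no intercept. The training error and the prediction error of $\beta$ are

$$\mathrm{RSS}(\beta):=\|y-X\beta\|^2,\qquad \mathrm{PE}(\beta):=\sigma^2+(\beta-\beta^0)^\top\Sigma(\beta-\beta^0).$$

Their values at $\hat\beta(S,\lambda)$ are written $\mathrm{RSS}(S,\lambda)$ and $\mathrm{PE}(S,\lambda)$. In all proofs we rescale so that $\sigma=1$.

The lower bounds need only that, for some constant $K\ge0$,

$$p\le n+Kh/\log m.\tag{W}$$

Under (W) we have $p\le(1+K)n$, and with $B:=e^{1+3K}$,

$$\#\{S:\ n-|S|=d\}\le(Bn/d)^d\qquad(h\le d\le n).\tag{1}$$

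For $p\le n$ this follows from $\binom nd\le(en/d)^d$. For $p=n+a$ we use $\binom{n+a}{d+a}\le(en/d)^{d+a}$ and $(en/d)^a\le(em)^a\le e^{3Kh}$.

The upper bounds use the following assumption.

**(A)** We have $\|\beta^0\|_0\le n/8$ and $\Sigma_{jj}=1$ for all $j$. There is a constant $\kappa$ such that, for all disjoint $I,J\subseteq[p]$ with $1\le|J|\le|I|$, the eigenvalues of $\operatorname{Cov}(x_J\mid x_I)$ lie in $[1/\kappa,\kappa]$.

The size of the nonzero coefficients is unrestricted, and (A) is preserved when irrelevant variables are deleted. The eigenvalue condition holds for all three designs in Kreber's study. For $\Sigma=I$ and $\Sigma_{ij}=0.5^{|i-j|}$, the spectrum of $\Sigma$ lies in $[1/3,3]$. For constant correlation $0.9$, the conditional covariance is $0.1$ times the identity plus $v\mathbf 1\mathbf 1^\top$ with $0\le v\le0.1/|I|$.

In asymptotic statements $n\to\infty$, and everything except $K$ and $\kappa$ may depend on $n$. We write $Y\asymp_PZ$ if $Y/Z$ and $Z/Y$ are both bounded in probability.

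### 2.2 Residuals and Gaussian estimates

For feasible $S$, the residual of $\hat\beta(S,\lambda)$ is $r=Qy$, where

$$Q:=I-X_S(X_S^\top X_S+\lambda\Gamma_{SS})^{-1}X_S^\top=\sum_{j=1}^n\mu_ju_ju_j^\top .$$

Here $u_1,\dots,u_n$ are orthonormal eigenvectors of $X_S\Gamma_{SS}^{-1}X_S^\top$ with eigenvalues $0=a_1=\dots=a_d<a_{d+1}\le\dots\le a_n$. We have $\mu_j=1$ for $j\le d$ and $\mu_j=\lambda/(\lambda+a_j)$ otherwise. The projections $\Pi_j:=\sum_{i\le j}u_iu_i^\top$ do not depend on $\lambda$.

We use the standard leave-out identity (cf. Golub et al. 1979)

$$r^{(l)}=Q_{ll}\,v^{(l)}.\tag{2}$$

To verify it, replace $y^{(l)}$ by $X^{(l)}\hat\beta^{(l)}$. The full fit to the new response $\tilde y$ is $\hat\beta^{(l)}$, so $Q\tilde y$ vanishes on $T_l$. Subtracting $Q\tilde y$ from $Qy$ gives (2).

We also need four known estimates. Let $G$ be an $N\times\rho$ matrix with independent standard normal entries.

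- **(G1)** For $t>0$ we have $\mathbb P(\chi^2_j\le tj)\le(et)^{j/2}$, also for noncentral $\chi_j^2$. For $t\ge1$ we have $\mathbb P(\chi^2_j\ge5tj)\le e^{-tj}$. These are Chernoff bounds; see Laurent and Massart (2000) for the second.
- **(G2)** If $j:=N-\rho+1\ge1$, then $\mathbb P\big(s_{\min}(G)\le tj/(e\sqrt N)\big)\le t^j$ for $t>0$. See Chen and Dongarra (2005, proof of Lemma 4.1), and use (G1) for $\rho=1$.
- **(G3)** For $t>0$ we have $\mathbb P(\|G\|>\sqrt N+\sqrt\rho+t)\le e^{-t^2/2}$ (Davidson and Szarek 2001).
- **(G4)** If $N\ge\rho$ and $z\ne0$ is independent of $G$, then $\|z\|^2/\big(z^\top(G^\top G)^{-1}z\big)\sim\chi^2_{N-\rho+1}$ (Muirhead 1982, Section 3.2).

## 3 Lower bounds for the optimal value

In this section we assume (W) but not (A). Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $K$ and may change from line to line. We fix $\eta\in(0,1/2]$ and put $\nu:=\max\{n-p,1\}$, so every feasible set has $d\ge\nu$.

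We first bound the validation error in terms of the training error. We then bound the training error, and finally combine the results.

### 3.1 Bound on the validation error

The first lemma shows that no choice of $(S,\lambda)$ gains more than a constant factor over generalized cross-validation.

**Lemma 3.1** *With probability at least $1-e^{-n}$, all feasible $S$ and all $\lambda\ge0$ satisfy*

$$\mathrm{CV}(S,\lambda)\ge c\,\frac{n\,\mathrm{RSS}(S,\lambda)}{(\operatorname{tr}Q)^2}.$$

*Proof* By (2) and $\|Q_{ll}\|\le1$ we have $\mathrm{CV}\ge\mathrm{RSS}/n$. Since $\operatorname{tr}Q\ge1$, this settles $n<16$.

Let $n\ge16$. There are at most $e^{(1+K)n}$ subsets, so it suffices to treat one $S$ with failure probability $e^{-(K+2)n}$. Multiplying $X$ and $y$ from the left by an independent Haar orthogonal matrix changes neither their law nor $\Gamma$. Conditioning on the unrotated data, we may therefore assume that $U=(u_1,\dots,u_n)$ is Haar distributed, while the numbers $a_j$ and $u_j^\top y$ are fixed. Almost surely $r\ne0$ for all $\lambda$.

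*Step 1: half of the blocks $Q_{ll}$ are small.* Generate $u_1,\dots,u_{\lfloor n/2\rfloor}$ by Gram–Schmidt from an $n\times\lfloor n/2\rfloor$ Gaussian matrix $G$. Let $G_{l,j}$ consist of the rows $T_l$ and the first $j$ columns. Then

$$\|(\Pi_j)_{ll}\|\le\|G_{l,j}\|^2/s_{\min}(G)^2\qquad(j\le n/2).$$

For a constant $A\ge2$, call the fold $l$ *good* if $\|G_{l,j}\|\le(2+A)\sqrt{j+h}$ for all $j\le n/2$. The folds are bad independently, and by (G3) each is bad with probability at most $\sum_{j\ge1}e^{-A^2(j+h)/2}\le e^{-A^2h/2}$. Hence at least $m/2$ folds are good, except with probability $2^me^{-A^2n/4}$. By (G2) we have $s_{\min}(G)\ge\sqrt n/(2eA)$, except with probability $A^{-n/2}$. Choose $A$ so that these two probabilities add up to at most $\frac12e^{-(K+2)n}$.

Outside the exceptional events, every good fold satisfies $\|(\Pi_j)_{ll}\|\le C(j+h)/n$ for all $j\le n$, the case $j>n/2$ being trivial. With $\mu_{n+1}:=0$ we have $Q=\sum_j(\mu_j-\mu_{j+1})\Pi_j$, and the weights are nonnegative. Since $\operatorname{tr}Q\ge d\ge h$, we obtain

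$$\|Q_{ll}\|\le C(\operatorname{tr}Q+h)/n\le 2C\operatorname{tr}Q/n\quad\text{for all good }l\text{ and all }\lambda.\tag{3}$$

*Step 2: the residual cannot avoid half of the folds.* Write $r/\|r\|=Uw(\lambda)$, where $w_j(\lambda)$ is proportional to $\mu_j\,u_j^\top y$. The curve $w$ is deterministic and continuous.

For $i<j$ the ratio $\mu_j/\mu_i=(\lambda+a_i)/(\lambda+a_j)$ is nondecreasing in $\lambda>0$. Hence each partial sum $F_j(\lambda):=\sum_{i\le j}w_i(\lambda)^2$ is nonincreasing. Put $\Phi:=\sum_jF_j\in[0,n]$. No $w_j$ changes sign, so

$$\|w(\lambda)-w(\lambda')\|^2\le\sum_j|w_j(\lambda)^2-w_j(\lambda')^2|\le2|\Phi(\lambda)-\Phi(\lambda')|.$$

Thus for $0<\theta<1/(40e)$ the curve has a $\theta$-net of at most $3n/\theta^2$ of its points.

For a fixed unit vector $w$, the vector $Uw$ has the law of $z/\|z\|$ with $z\sim N_n(0,I)$. If $T\subseteq[n]$ and $|T|\ge n/2$, then (G1) gives

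$$\mathbb P(\|(Uw)_T\|\le2\theta)\le\mathbb P(\|z\|^2\ge5n/\theta)+\mathbb P(\|z_T\|^2\le20\theta n)\le2(40e\theta)^{n/4}.$$

We take a union bound over the net and over all unions $T$ of at least $m/2$ folds. As $n\ge16$, the total is at most $(C\theta)^{n/8}$, which is below $\frac12e^{-(K+2)n}$ for a small constant $\theta$. Outside this event, $\|r_T\|\ge\theta\|r\|$ for all such $T$ and all $\lambda$.

Taking for $T$ the union of the good folds, we conclude from (2) and (3) that

$$n\,\mathrm{CV}\ge\sum_{l\text{ good}}\frac{\|r^{(l)}\|^2}{\|Q_{ll}\|^2}\ge c\,\frac{n^2\|r\|^2}{(\operatorname{tr}Q)^2}.\qquad\square$$

For $\lambda=0$ we have $\operatorname{tr}Q=d$. A ridge penalty can increase the trace substantially only at the cost of training error.

**Lemma 3.2** *With probability at least $1-\eta^\nu$, all feasible $S$ and all $\lambda\ge0$ satisfy*

$$\operatorname{tr}Q\le4d+C\eta^{-1}\sqrt{n\,\mathrm{RSS}(S,\lambda)}.$$

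*Proof* Fix $j$ with $4\nu\le j\le n$. The function $t\mapsto(Bn/t)^t$ increases on $(0,n]$. By (1), at most $(j/4)(4Bn/j)^{j/4}\le(8Bn/j)^{j/4}$ feasible sets have $d\le j/4$. Given $X$, the variable $\|\Pi_jy\|^2$ is noncentral $\chi^2_j$. By (G1), except with probability $\eta^j$, all these sets satisfy

$$\|\Pi_jy\|^2\ge e^{-1}\eta^2\,j\,\big(j/(8Bn)\big)^{1/2}.$$

The exceptional probabilities sum over $j$ to at most $2\eta^{4\nu}\le\eta^\nu$. Since $\mathrm{RSS}\ge\mu_j^2\|\Pi_jy\|^2$, we get

$$\mu_j\le C\eta^{-1}\sqrt{\mathrm{RSS}}\;n^{1/4}j^{-3/4}\qquad(j\ge4d).$$

Now sum over $j$, using $\sum_{j\le n}j^{-3/4}\le4n^{1/4}$ and $\mu_j\le1$ for $j<4d$. $\square$

On the events of both lemmas,

$$\mathrm{CV}(S,\lambda)\ge c\min\Big\{\eta^2,\ \frac{n\,\mathrm{RSS}(S,\lambda)}{d^2}\Big\}.\tag{4}$$

### 3.2 Bounds on the training error

The first bound is strong when the prediction error is large. It uses a union bound over least singular values of submatrices, a device also found in Rudelson and Vershynin (2016).

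**Lemma 3.3** *With probability at least $1-2\eta^\nu$, all feasible $S$ and all $\beta$ supported on $S$ satisfy*

$$\mathrm{RSS}(\beta)\ge c\,\eta^2\,\frac{d^4}{n^3}\,\mathrm{PE}(\beta).$$

*Proof* Let $\Xi$ be the covariance matrix of a row of $[X_S\ y]$. Then $[X_S\ y]=G\,\Xi^{1/2}$ with an $n\times(n-d+1)$ standard Gaussian matrix $G$. For $z:=\Xi^{1/2}(-\beta_S^\top,1)^\top$ we have $\mathrm{RSS}(\beta)=\|Gz\|^2$ and $\mathrm{PE}(\beta)=\|z\|^2$.

Apply (G2) with $j=d$ and $t=\eta d/(Bn)$. By (1), the bound $s_{\min}(G)\ge\eta d^2/(eBn^{3/2})$ holds for all sets of size $n-d$, except with probability $\eta^d$. Summing over $d\ge\nu$ proves the claim. $\square$

The second bound is strong when the prediction error is small. A trade-off of this kind is due to Ghosh and Belkin (2022). They work in expectation and find the reciprocal relation at $p/n\to1$ asymptotically. We need a finite-sample version that distinguishes $p=n-1$ from $p=n$.

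**Lemma 3.4** *Let $\sigma=1$. The following hold with absolute constants.*

*i) For every integer $s\ge1$, with probability at least $1-5e^{-s}$,*
$$\mathrm{PE}(\beta)\,\big(\mathrm{RSS}(\beta)+q+s\big)\ge cn\quad\text{for all }\beta\in\mathbb R^p.$$

*ii) If $p<n$, then with probability at least $1-(C\eta)^\nu$,*
$$\mathrm{PE}(\beta)\,\mathrm{RSS}(\beta)\ge c\eta^2n\quad\text{for all }\beta\in\mathbb R^p.$$

*Proof* i) As $\mathrm{PE}\ge1$, we may assume $s\le n$. Put $W:=X\Sigma^{-1/2}$ and $b:=\Sigma^{1/2}(\beta-\beta^0)$. Then $\mathrm{PE}(\beta)=1+\|b\|^2$, and the residual of $\beta$ is $r=\epsilon-Wb$.

For $\max\{q,s\}\le j\le n$, append independent Gaussian columns to $W$ to obtain an $n\times(n+j-1)$ matrix $W_j$, with pseudoinverse $W_j^+$. By (G4) we have $\|\epsilon\|^2/\|W_j^+\epsilon\|^2\sim\chi_j^2$. By (G1) and (G2), the inequalities

$$\|\epsilon\|^2\ge e^{-3}n,\qquad\|W_j^+\epsilon\|^2\ge\frac{\|\epsilon\|^2}{5j},\qquad\|W_j^+\|\le\frac{e^2\sqrt{2n}}{j}$$

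hold for all these $j$, except with probability $e^{-n}+2\sum_{j\ge s}e^{-j}\le5e^{-s}$.

The vector $(b,0)+W_j^+r$ solves $W_jz=\epsilon$, and $W_j^+\epsilon$ is the shortest solution. Hence, with absolute constants $c_1$ and $C_1$,

$$c_1\sqrt{n/j}\le\|b\|+C_1\sqrt n\,\|r\|/j.$$

Choose $j:=\max\{q,s,\lceil(2C_1/c_1)^2\|r\|^2\rceil\}$. If $j\le n$, then $\|b\|\ge\frac12c_1\sqrt{n/j}$. If $j>n$, then $\mathrm{PE}(\beta)\ge1>n/j$. Since $j\le C(\mathrm{RSS}(\beta)+q+s)$, the claim follows.

ii) Let $\tilde\beta$ be the least squares fit on all variables. Then $\mathrm{RSS}(\beta)=R_0+\Delta(\beta)$ with $\Delta(\beta):=\|X(\beta-\tilde\beta)\|^2$, where $R_0\sim\chi^2_\nu$ is independent of $(X,\tilde\beta)$. With $c$ from i), the positive variable

$$H:=\sup_\beta\big(cn/\mathrm{PE}(\beta)-\Delta(\beta)\big)$$

is therefore independent of $R_0$.

Part i) gives $\mathbb P(H-R_0>s)\le5e^{-s}$ for all integers $s\ge1$. Minkowski's inequality then yields $(\mathbb EH^\nu)^{1/\nu}\le C\nu$. By (G1),

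$$\mathbb P(R_0\le\eta^2H)\le\mathbb E\,(e\eta^2H/\nu)^{\nu/2}\le(C\eta)^\nu.$$

Outside this event, $cn/\mathrm{PE}(\beta)\le H+\Delta(\beta)\le\eta^{-2}\,\mathrm{RSS}(\beta)$ for all $\beta$. $\square$

### 3.3 Optimal value

**Theorem 3.5** *There is an absolute constant $C$ such that, for all $p<n$, all $m$, $\Sigma$, $\beta^0$ and all $t>0$,*

$$\mathbb P(V\le t\sigma^2)\le(Ct)^{(n-p)/2}+e^{-n}.$$

*Proof* Condition (W) holds with $K=0$. The events of Lemmas 3.1, 3.2, 3.3 and 3.4 ii) occur together, except with probability $(C\eta)^\nu+e^{-n}$. Multiplying the inequalities of the last two lemmas cancels the prediction error and leaves

$$\mathrm{RSS}(S,\lambda)\ge c\eta^2d^2/n$$

for all feasible $S$ and all $\lambda$. By (4), $V>c_0\eta^2$ with an absolute constant $c_0$. Setting $t=c_0\eta^2$ proves the claim for $t\le c_0/4$. For larger $t$ it is trivial once $C\ge4/c_0$. $\square$

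The same lemmas reach beyond $p=n$.

**Theorem 3.6** *Assume (W) and let $\sigma=1$. For every $\delta>0$ there is $c=c(\delta,K)>0$ such that, with probability at least $1-\delta-e^{-n}$, all feasible $S$ and all $\lambda\ge0$ satisfy*

$$\mathrm{CV}\ge c\min\Big\{1,\frac{n\,\mathrm{RSS}}{d^2}\Big\},\qquad \mathrm{RSS}\ge c\,\frac{d^4}{n^3}\,\mathrm{PE},\qquad \mathrm{PE}\cdot(\mathrm{RSS}+q)\ge cn,\tag{5}$$

*and*

$$\mathrm{CV}(S,\lambda)\ge\frac{c}{1+nq/d^2}\ge\frac c{1+\omega}.\tag{6}$$

*Proof* Choose $\eta$ small and $s$ large in terms of $\delta$. The first two inequalities in (5) are (4) and Lemma 3.3. The third is Lemma 3.4 ii) if $q=0$. If $q\ge1$, it follows from Lemma 3.4 i) and $q+s\le(1+s)q$.

For $t:=n\,\mathrm{RSS}/d^2$, the last two inequalities in (5) give $t(t+nq/d^2)\ge c^2$. Thus $t\ge1$ or $t\ge c^2/(1+nq/d^2)$. After decreasing $c$, this proves the first part of (6). The second part follows from $d\ge h$ and $nq/h^2=\omega$. $\square$

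## 4 Upper bounds and the threshold

All upper bounds use $\lambda=0$. The results therefore remain true if $\lambda$ is restricted to any grid containing $0$.

### 4.1 Validation error of a best subset

A best subset is determined by the Gram matrix of $[X\ y]$, which carries no information about the folds. This leads to an exact formula. For $h=1$, its constant is the one in the classical $S_p$ criterion (see Leeb 2008).

**Lemma 4.1** *Let $d\ge h+2$ and $0\le n-d\le p$. Let $S^*$ be the first set of size $n-d$, in a fixed order, that attains $\mathrm{BS}_{n-d}$. Then*

$$\mathbb E\,\frac{\mathrm{CV}(S^*,0)}{\mathrm{BS}_{n-d}}=\frac{n-h-1}{d\,(d-h-1)}.$$

*Proof* First fix $S$ with $|S|=n-d$. The training matrices have full column rank almost surely, so the blocks $Q_{ll}$ are invertible. By (2), the ratio $\mathrm{CV}(S,0)/\mathrm{RSS}(S,0)$ is a function of the pair $(Q,r/\|r\|)$.

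This pair consists of an orthogonal projection of rank $d$ and a unit vector in its range. The orthogonal group acts transitively on such pairs. Rotating $[X\ y]$ from the left preserves its law and its Gram matrix. Hence the ratio is independent of the Gram matrix, and its mean is $\mathbb E\,\mathrm{CV}(S,0)/\mathbb E\,\mathrm{RSS}(S,0)$.

Let $\sigma_S^2$ be the conditional variance of a response given $x_S$. The standard formulas for Gaussian regression (Leeb 2008, Section 3.1) give

$$\mathbb E\,\mathrm{RSS}(S,0)=d\,\sigma_S^2,\qquad\mathbb E\,\mathrm{CV}(S,0)=\sigma_S^2\,\frac{n-h-1}{d-h-1}.\tag{7}$$

Since $S^*$ is a function of the Gram matrix, the claim follows by summing over its possible values. $\square$

### 4.2 Training error of a best subset

For $p$ near $n$, we start from a least squares solution on all variables and delete irrelevant variables whose coefficients happen to be very small.

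**Lemma 4.2** *Assume (A), let $\sigma=1$, and let $g:=|p-n|+1\le d=o(n)$. Then*

$$\mathrm{BS}_{n-d}=O_P\Big(\max\{n-p,0\}+\frac{d^4}{n^2g}\Big).$$

*Proof* Put $N:=\max\{n,p\}$, $\rho:=\min\{n,p\}$, $W:=X\Sigma^{-1/2}$ and $b:=W^+\epsilon$. The vector $\tilde\beta:=\beta^0+\Sigma^{-1/2}b$ minimizes $\mathrm{RSS}$, so

$$\mathrm{RSS}(\beta)=\mathrm{RSS}(\tilde\beta)+\|X(\beta-\tilde\beta)\|^2,\qquad\mathrm{RSS}(\tilde\beta)\sim\chi^2_{n-\rho},\tag{8}$$

where $\chi^2_0=0$.

*Step 1: the design given $b$.* Let $L$ be the row space of $W$, and let $M$ be the restriction of $W^\top W$ to $L$. The law of $W^\top W$ is orthogonally invariant, and its nonzero eigenvalues are those of a $\rho\times\rho$ standard Wishart matrix with $N$ degrees of freedom. Given $L$, the matrix $M$ therefore has this Wishart law. Given $L$ and $M$, the vector $b$ is $N(0,M^{-1})$ on $L$. By (G4) and (G1), $\|b\|^2=O_P(n/g)$.

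By Bayes' formula, the density of $M$ given $(L,b)$ is proportional to

$$(\det M)^{(N-\rho)/2}\exp\big(-\tfrac12\operatorname{tr}(M(I+bb^\top))\big).$$

This is a Wishart density with $N+1$ degrees of freedom and scale $(I+bb^\top)^{-1}$. Consequently, given $(L,b)$, the matrix $X^\top X$ has the law of $X'^\top X'$, where $X'$ has $N+1$ independent centered Gaussian rows with a common covariance $\Psi\preceq\Sigma$.

*Step 2: small coefficients.* We have to delete $s:=p-n+d$ variables, where $1\le s\le2d$. For large $n$, fix a set $J$ of $\lfloor p/2\rfloor$ indices with $\beta^0_J=0$. Let $D\subseteq J$ index the $s$ smallest values $|\tilde\beta_j|$, $j\in J$, and put $S:=[p]\setminus D$. These sets are functions of $b$.

The law of $b$ is rotation invariant, so we may write $b=\|b\|\,z/\|z\|$ with $z\sim N_p(0,I)$. Then $\tilde\beta_J=\zeta\,\|b\|/\|z\|$, where $\zeta$ is centered Gaussian with covariance $(\Sigma^{-1})_{JJ}$. This matrix is the inverse of $\operatorname{Cov}(x_J\mid x_{[p]\setminus J})$, so its eigenvalues lie in $[1/\kappa,\kappa]$.

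In law, $\zeta=\zeta'+\kappa^{-1/2}z'$ with independent centered Gaussian vectors, where $z'$ is standard and $\operatorname{Cov}\zeta'\preceq\kappa I$. With probability tending to one, $\|\zeta'\|^2\le2\kappa|J|$. In that case at least $|J|/2$ indices satisfy $|\zeta'_j|\le2\sqrt\kappa$. Given $\zeta'$, the corresponding $\zeta_j$ are independent, and for $t\le1$ each lies in $[-t,t]$ with probability at least $c(\kappa)\,t$.

Take $t=As/n$ with a large constant $A$. Chebyshev's inequality shows that the $s$-th smallest $|\zeta_j|$ is $O_P(s/n)$. Since $\|b\|^2/\|z\|^2=O_P(1/g)$, assumption (A) gives

$$\tau^2:=\min_{\beta_D=0}(\beta-\tilde\beta)^\top\Sigma(\beta-\tilde\beta)=\tilde\beta_D^\top\operatorname{Cov}(x_D\mid x_S)\,\tilde\beta_D\le\kappa\|\tilde\beta_D\|^2=O_P\Big(\frac{d^3}{n^2g}\Big).$$

*Step 3: refitting.* Given $(L,b)$, the quantity $\min_{\beta_D=0}\|X(\beta-\tilde\beta)\|^2$ has the law of the residual sum of squares in the regression of $X'\tilde\beta$ on $X'_S$. Like $X_S$, the matrix $X'_S$ has full column rank almost surely. This law is therefore $\tau'^2\chi^2_{N+1-|S|}$, where $\tau'$ is defined like $\tau$ with $\Psi$ in place of $\Sigma$. We have $\tau'\le\tau$ and $N+1-|S|\le2d$. Together with (8), this proves the lemma. $\square$

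If (A) holds, $m\to\infty$ and $1\le q\le4h$, we can take $d=4h$ and $g=q$. Lemmas 4.1 and 4.2 and Markov's inequality then give

$$V\le\mathrm{CV}(S^*,0)=O_P\Big(\frac n{h^2}\cdot\frac{h^4}{n^2q}\Big)=O_P\Big(\frac{n}{m^2q}\Big).\tag{9}$$

For a bounded number of folds, a matching pursuit argument (Mallat and Zhang 1993) suffices.

**Lemma 4.3** *Assume (A), $\sigma=1$ and $p/n\to\infty$. Then $\mathrm{BS}_{\lfloor n/4\rfloor}=o_P(n)$.*

*Proof* Fix $a>0$. Start with $r=\epsilon$ and inspect the columns $X_1,X_2,\dots$ in order. Accept $X_j$ if $|X_j^\top r|\ge a\|r\|$, and in that case replace $r$ by its projection onto $X_j^\perp$.

Given $\epsilon$ and the earlier columns, $X_j^\top r/\|r\|$ is Gaussian with variance at least $1/\kappa$. Each column is thus accepted with conditional probability at least some $\pi_0=\pi_0(a,\kappa)>0$. With probability tending to one, the first $\lceil n/\pi_0\rceil$ columns include $\lfloor n/8\rfloor$ accepted ones, all of them have squared norm at most $5n$, and $\|\epsilon\|^2\le2n$.

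On this event each acceptance multiplies $\|r\|^2$ by at most $1-a^2/(5n)$. The first $\lfloor n/8\rfloor$ accepted columns, together with the support of $\beta^0$, then have training error at most $2ne^{-a^2/50}$ for large $n$. As $a$ is arbitrary, the claim follows. $\square$

### 4.3 The threshold

**Theorem 4.4** *Assume (A). Then $V/\sigma^2\to0$ in probability if and only if*

$$\frac{m^2(p-n+1)}{n}\to+\infty.$$

*Proof* If $\omega\not\to\infty$, then $\omega\le K$ along a subsequence for some $K$. There $p-n\le Kh/m$, so (W) holds, and (6) excludes $V\to0$.

Now let $\omega\to\infty$. By passing to subsequences, we may assume that $m\to\infty$ or that $m$ is bounded. In the first case, delete irrelevant variables until $q$ has become $\min\{q,h\}$. Every feasible set of the reduced problem is feasible for the original one, so (9) gives $V=O_P(1/\omega+1/m)$.

In the second case $p/n\to\infty$. For $d=n-\lfloor n/4\rfloor$ we have $d-h-1\ge n/4-1$. Lemmas 4.1 and 4.3 give $V=O_P(1/n)\cdot o_P(n)=o_P(1)$. $\square$

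Table 1 spells out the criterion.

| Number of folds | (MINCV) breaks down if and only if |
|---|---|
| $m$ bounded | $p/n\to\infty$ |
| $m\asymp n^\alpha$ with $0<\alpha\le1/2$ | $(p-n)/n^{1-2\alpha}\to+\infty$ |
| $m/\sqrt n\to\infty$, including leave-one-out | $p\ge n$ for all large $n$ |

**Table 1** The threshold for different numbers of folds.

Around the threshold we obtain the exact order of $V$ and a description of the solutions.

**Theorem 4.5** *Assume (A) and (W).*

*i) The optimal value satisfies $V\asymp_P\sigma^2/(1+\omega)$.*

*ii) Let $\omega\to\infty$, and let $(\hat S,\hat\lambda)$ be any data-dependent feasible solution with $\mathrm{CV}(\hat S,\hat\lambda)=O_P(V)$. Then*

$$n-|\hat S|\asymp_P\frac nm,\qquad\mathrm{PE}(\hat S,\hat\lambda)\asymp_P\frac{\sigma^2n}{p-n+1}\asymp_Pm^2V.$$

*Proof* i) The lower bound is (6). For the upper bound we may pass to subsequences and assume that $\omega$ is bounded or tends to infinity. If $\omega$ is bounded, apply (7) to the support of $\beta^0$, which gives $\mathbb EV=O(1)$.

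Suppose $\omega\to\infty$. By (W) we have $\omega\le m^2/n+Km/\log m$, so $m\to\infty$. Eventually $1\le q\le1+Kh/\log m\le4h$, and (9) gives $V=O_P(1/\omega)$.

ii) Put $d:=n-|\hat S|\ge h$. By i), the solution has $\mathrm{CV}=O_P(1/\omega)=o_P(1)$. Since $nq/d^2=\omega h^2/d^2$, inequality (6) forces $d=O_P(h)$.

The first inequality in (5) now gives

$$\mathrm{RSS}=O_P\Big(\frac{h^2}{n\omega}\Big)=O_P\Big(\frac q{\omega^2}\Big).$$

Hence the third inequality in (5) gives $1/\mathrm{PE}=O_P(q/n)$. The second gives

$$\mathrm{PE}=O_P\Big(\frac{n^3}{h^4}\cdot\frac{h^2}{n\omega}\Big)=O_P\Big(\frac{m^2}{\omega}\Big).$$

Since $m^2/\omega=n/q$, the claim follows. $\square$

For leave-one-out cross-validation with $p=n$, the program thus reports an error of order $\sigma^2/n$ for a model whose prediction error has order $n\sigma^2$.

Finally, we show that Theorem 3.5 protects the optimal value but not the ranking of the subsets.

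**Proposition 4.6** *Assume (A), $1\le n-p=o(n)$ and $m^2(n-p)\ge n$. Let $S^*$ be the best subset of size $n-d$, where $d=\lceil4\sqrt{n(n-p)}\rceil$. Then*

$$\mathrm{CV}(S^*,0)\asymp_P\sigma^2\asymp_PV,\qquad\mathrm{PE}(S^*,0)\asymp_P\frac{\sigma^2n}{n-p}.$$

*Proof* With $\nu=n-p$ we have $\max\{4h,\nu+1\}\le d=o(n)$. Lemma 4.2 gives $\mathrm{BS}_{n-d}=O_P(\nu)$, and Lemma 4.1 then gives $\mathrm{CV}(S^*,0)=O_P(n\nu/d^2)=O_P(1)$. Theorem 3.5 supplies the matching lower bound. As $q=0$, the second and third inequalities in (5) give $\mathrm{PE}=O_P(n/\nu)$ and $1/\mathrm{PE}=O_P(\nu/n)$. $\square$

## 5 Conclusion

We asked when an exhaustive search drives the cross-validation error to zero. For Gaussian data the answer depends on the single number $m^2(p-n+1)/n$. With fewer regressors than observations, optimizing over all subsets and all ridge parameters undercuts the noise variance by at most a constant factor. This includes every instance in which the unpenalized training problems on all variables have unique solutions. From $p=n$ on, the program tolerates on the order of $n/m^2$ further columns, so more folds lead to an earlier breakdown.

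Our results determine orders of magnitude, and the constants are not optimized. We have not determined the order of $V$ outside the range (W), nor whether the exact minimizer predicts well when $p$ is slightly below $n$. The lower bounds do not cover ridge fits with more variables than training observations. The proofs rely on rotation invariance, so non-Gaussian designs would require other arguments.

## References

Allen DM (1974) The relationship between variable selection and data augmentation and a method for prediction. Technometrics 16(1):125–127

Bertsimas D, King A, Mazumder R (2016) Best subset selection via a modern optimization lens. The Annals of Statistics 44(2):813–852

Breiman L, Freedman D (1983) How many variables should be entered in a regression equation? Journal of the American Statistical Association 78(381):131–136

Cawley GC, Talbot NLC (2010) On over-fitting in model selection and subsequent selection bias in performance evaluation. Journal of Machine Learning Research 11:2079–2107

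Chen Z, Dongarra JJ (2005) Condition numbers of Gaussian random matrices. SIAM Journal on Matrix Analysis and Applications 27(3):603–620

Davidson KR, Szarek SJ (2001) Local operator theory, random matrices and Banach spaces. In: Handbook of the Geometry of Banach Spaces, vol 1, North-Holland, pp 317–366

Fan J, Zhou WX (2016) Guarding against spurious discoveries in high dimensions. Journal of Machine Learning Research 17, arXiv:1512.01617

Ghosh N, Belkin M (2022) A universal trade-off between the model size, test loss, and training loss of linear predictors. arXiv:2207.11621

Golub GH, Heath M, Wahba G (1979) Generalized cross-validation as a method for choosing a good ridge parameter. Technometrics 21(2):215–223

Han Q, Xu X (2023) The distribution of ridgeless least squares interpolators. arXiv:2307.02044

Hastie T, Montanari A, Rosset S, Tibshirani RJ (2022) Surprises in high-dimensional ridgeless least squares interpolation. The Annals of Statistics 50(2):949–986

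Kreber D (2019) A mixed-integer optimization approach to an exhaustive cross-validated model selection for regression. Preprint, Trier University

Laurent B, Massart P (2000) Adaptive estimation of a quadratic functional by model selection. The Annals of Statistics 28(5):1302–1338

Leeb H (2008) Evaluation and selection of models for out-of-sample prediction when the sample size is small relative to the complexity of the data-generating process. Bernoulli 14(3):661–690

Mallat SG, Zhang Z (1993) Matching pursuits with time-frequency dictionaries. IEEE Transactions on Signal Processing 41(12):3397–3415

Muirhead RJ (1982) Aspects of Multivariate Statistical Theory. John Wiley & Sons

Reunanen J (2003) Overfitting in making comparisons between variable selection methods. Journal of Machine Learning Research 3:1371–1382

Rudelson M, Vershynin R (2016) No-gaps delocalization for general random matrices. Geometric and Functional Analysis 26:1716–1776

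Shao J (1993) Linear model selection by cross-validation. Journal of the American Statistical Association 88(422):486–494

Shmalo Y (2026) Extreme least singular values of Gaussian row submatrices and a phase retrieval stability problem. arXiv:2607.06249

Takano Y, Miyashiro R (2020) Best subset selection via cross-validation criterion. TOP 28:475–488

Zhang P (1993) Model selection via multifold cross validation. The Annals of Statistics 21(1):299–313
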